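# Cramér-type moderate deviation for min–max functionals of self-normalized processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{(X_i,Q_i)\}_{i=1}^n$ be independent pairs of random functions on a compact set, with $Q_i\ge0$, and let $T_n$ be an arbitrary infimum of suprema of the process $\sum X_i/(\sum Q_i)^{1/2}$. The functions are assumed to lie in the reproducing kernel space of a continuous Gaussian process, for example a finite-dimensional space or a Sobolev space of sufficiently high order. For centered i.i.d. $X_i$ with positive variance and $Q_i=X_i^2$, we prove under a third moment condition on the norms that $P(T_n\ge x)$ equals the tail of its Gaussian limit, if that tail is not zero, up to a relative error $O(xn^{-1/6})$ for $1\le x\le cn^{1/6}$. The functional need not be convex, differentiable or asymptotically linear. The result comes from a non-asymptotic comparison theorem, and the order of the error is optimal over triangular arrays. In finite dimension, a fourth moment gives a skewness-corrected formula for $x=o(n^{1/4})$. We also obtain a third-moment theorem for the continuous-updating GMM statistic in smooth identified models with nuisance parameters.

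*Keywords:* Cramér-type moderate deviation; self-normalized process; invariance principle; Lindeberg's method

## 1. Introduction

The purpose of this paper is to find a wide class of self-normalized non-linear statistics whose tails can be approximated in relative error under finitely many moments.

For a self-normalized sum of centered i.i.d. variables, a third moment gives the normal approximation for $x=o(n^{1/6})$ (Shao, 1999; Jing et al., 2003). A fourth moment and a skewness factor give $x=o(n^{1/4})$ (Wang, 2011), and Gao et al. (2022) extended this to $\sum X_i/(\sum Y_i^2)^{1/2}$. Non-linear statistics were treated as perturbations $(S_n+D_{1n})/\{V_n(1+D_{2n})^{1/2}\}$ by Shao and Zhou (2016) and by Liu, Shao and Xu (n.d.), whose manuscript is our starting point. Their upper bounds contain the additive terms
$$P(|D_{1n}|>V_n/4x)+P(|D_{2n}|>1/4x^2).$$
Under moment assumptions these are in general only polynomially small, and they dominate the normal tail beyond the order $\sqrt{\log n}$. Example 2.1 shows that the obstruction is real.

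Polynomial ranges have therefore been reached one statistic at a time. Examples are Studentized U-statistics with dominated kernels (Shao and Zhou, 2016), maxima of partial sums (Liu et al., 2026b) and maxima of self-normalized sums (arXiv:2612.20356). For Hotelling's statistic, the third-moment conjecture of Liu and Shao (2013) was settled only recently, by Jing et al. (2026) and Liu et al. (2026a); both proofs use the geometry of the ball. For suprema of self-normalized empirical processes, Bercu et al. (2002) obtained logarithmic asymptotics.

We replace the smallness of a remainder by a structural property. If a statistic is built from self-normalized sums by infima and suprema, then one more observation, however large, raises the square of its positive part by at most one. For index families that satisfy a Hilbert norm condition, this leads to the following results.

* Two arrays whose mixed moments of order less than $p$ agree have equivalent tails at every threshold where one of the tails is regular. In the standard i.i.d. case with $p$ moments the range is $x=o(n^{1/2-1/p})$ (Theorem 2.1).
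* For centered i.i.d. data, the regularity of a non-zero Gaussian tail is automatic. This gives an invariance principle in the Cramér range for all such statistics (Theorem 2.2), of which the conjecture on Hotelling's statistic is one case.
* In finite dimension and under a fourth moment, the skewness factor $\Psi_x^*$ used by Liu, Shao and Xu has an explicit analogue for every such statistic (Theorem 2.3).
* In smooth identified moment models with a compact parameter set, nuisance parameters can be profiled out at no cost in range or in the order of moments (Theorem 2.4).

Under third moments our error is $xn^{-1/6}$. For Hotelling's statistic, Liu et al. (2026a) have the smaller error $x^3n^{-1/2}$. Proposition 2.1 shows that our order cannot be improved uniformly over laws, even for the maximum of two self-normalized sums. The norm condition excludes continuous families of indicator functions, and we do not recover the results on partial sums.

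Several ideas in the proof are borrowed. The variational form of a self-normalized sum goes back to Shao (1997), and the inequality for one observation is used by Jing et al. (2003, 2026). The separation of numerator and normalizer comes from Gao et al. (2022); here it allows us to choose comparison arrays with deterministic or linear normalizers. Lindeberg's method with a recursive estimate gave relative errors $xn^{-1/6}$ for norms of ordinary sums, under exponential-type moments, in Bentkus and Račkauskas (1990) and Kuchibhotla et al. (2021). Cai and Fang (2026) use Gaussian smoothing and Lindeberg's method for Wasserstein bounds on self-normalized vectors.

## 2. Main Results

Let $\mathcal F$ be a compact metric space and $\mathcal A$ any non-empty family of non-empty subsets of $\mathcal F$. For $g\in C(\mathcal F)$ put
$$\tau(g)=\inf_{A\in\mathcal A}\ \sup_{f\in A}g(f).$$

Let $\Gamma$ be a centered Gaussian process on $\mathcal F$ with continuous paths and $\mathbb E\|\Gamma\|_\infty\le1$, and let $(\mathbb H,\|\cdot\|)$ be its reproducing kernel Hilbert space. The process $\Gamma$ is unrelated to the data and only fixes a norm. Up to a constant factor in the norm, $\mathbb H$ may be any finite-dimensional subspace of $C(\mathcal F)$. If $\mathcal F\subset\mathbb R^k$, it may be the restriction of the Sobolev space $H^s(\mathbb R^k)$, $s>k/2$, with $\Gamma$ a Matérn process.

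Let $(X_1,Q_1),\dots,(X_n,Q_n)$ be independent random elements of $\mathbb H^2$, not necessarily centered, such that
$$Q_i\ge0\quad\text{and}\quad \sigma_n^2(f):=\sum_{i=1}^n\mathbb EQ_i(f)\ge1\quad\text{for all }f\in\mathcal F. \tag{2.1}$$
Let
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nQ_i,\qquad T_n=\tau(S_n/V_n).$$
The value of $T_n$ is arbitrary when $V_n^2$ is not strictly positive on $\mathcal F$. We call $Q_i=X_i^2$ the *standard case*. It includes order statistics of finitely many self-normalized sums. If $\mathcal F=S^{d-1}$, $X_i(f)=f^\top\xi_i$ and $\mathcal A=\{\mathcal F\}$, then $T_n$ is an increasing function of Hotelling's statistic.

For $x\ge1$ and $\kappa\ge1$ define
$$M_i=\|X_i\|+\|Q_i\|^{1/2},\qquad L_{q,n}=\sum_{i=1}^n\mathbb EM_i^q,$$
$$U_i=\sup_{f\in\mathcal F}\ \sup_{0\le s\le2x}\{sX_i(f)-s^2Q_i(f)/2\},\qquad r_x=\sum_{i=1}^n\mathbb E\big[e^{2\kappa U_i}1\{U_i>1\}\big].$$
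The term $r_x$ plays the role of the exponential condition of Gao et al. (2022). In the standard case $U_i\le1/2$, so $r_x=0$.

Let $\{(X_i',Q_i')\}_{i=1}^n$ be a second array of the same kind. We mark its quantities by primes and put
$$\Lambda_n=(L_{p,n}+L'_{p,n})^{1/p}+(L_{p\wedge4,n}+L'_{p\wedge4,n})^{1/2}.$$

**Theorem 2.1.** *Let $p>2$, $\kappa\ge1$, $x\ge1$ and $\varepsilon\ge0$. Suppose that*
$$\mathbb E\prod_{a=1}^jX_i(f_a)\prod_{b=1}^lQ_i(g_b)=\mathbb E\prod_{a=1}^jX'_i(f_a)\prod_{b=1}^lQ'_i(g_b) \tag{2.2}$$
*for all $i$, all $j+2l<p$ and all $f_a,g_b\in\mathcal F$. Suppose also that $H(y)=P(T_n'\ge y)$ satisfies*
$$H(x)\ge e^{-\kappa x^2/4},\qquad \Big|\log\frac{H(y)}{H(x)}\Big|\le\frac\kappa2|y^2-x^2|+\varepsilon\quad\text{for }\frac x2\le y\le\frac{3x}2. \tag{2.3}$$
*Then there are $c,C>0$, depending only on $p$ and $\kappa$, such that*
$$\Big|\frac{P(T_n\ge x)}{P(T_n'\ge x)}-1\Big|\le C(x\Lambda_n+r_x+r_x'+\varepsilon)$$
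*whenever $x\Lambda_n+r_x+r'_x+\varepsilon\le c$.*

Let $G_n$ be the Gaussian element of $\mathbb H$ with the mean and covariance of $S_n$, and let $T_n^*=\tau(G_n/\sigma_n)$.

**Corollary 2.1.** *Let $2<p\le3$.*

(i) *If the tail of $T_n^*$ satisfies (2.3), then*
$$\Big|\frac{P(T_n\ge x)}{P(T_n^*\ge x)}-1\Big|\le C(xL_{p,n}^{1/p}+r_x+\varepsilon)$$
*whenever $xL_{p,n}^{1/p}+r_x+\varepsilon\le c$, where $c,C>0$ depend only on $p$ and $\kappa$.*

(ii) *Let $b,K\ge1$, $0<\delta<1$ and $P(T_n^*\ge3b)\ge e^{-Kb^2}$. Then this tail satisfies (2.3) with $\varepsilon=0$ and $\kappa=C_0K/\delta$ for all $x\in[b,2b]$ outside a set of measure at most $\delta b$. Here $C_0$ is an absolute constant.*

Part (ii) places no restriction on the means, so it also applies under local alternatives and under weak or partial identification. For centered i.i.d. data no threshold has to be excluded.

**Theorem 2.2.** *Let $X,X_1,X_2,\dots$ be i.i.d., with $X$ and $X^2$ in $\mathbb H$, $\mathbb EX=0$ and $\sigma^2(f)=\mathbb EX(f)^2>0$ for all $f$. Assume that $\mathbb E(\|X\|^p+\|X^2\|^{p/2})<\infty$ for some $2<p\le3$. Let $Q_i=X_i^2$ and $T^*=\tau(G/\sigma)$, where $G$ is centered Gaussian with the covariance of $X$. If $P(T^*>0)>0$, then*
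$$\Big|\frac{P(T_n\ge x)}{P(T^*\ge x)}-1\Big|\le\frac{Cx}{n^{1/2-1/p}}\qquad\text{for }1\le x\le cn^{1/2-1/p},$$
*where $c,C>0$ do not depend on $n$ or $x$.*

In the Sobolev case $\|X^2\|\le C\|X\|^2$. The same holds when $X$ lies in a finite-dimensional space and $\mathbb H$ is spanned by this space and its products. In both cases the moment assumption reduces to $\mathbb E\|X\|^p<\infty$.

For the next result let $\mathcal F=S^{d-1}$, and let $(\xi_i,q_i)$ be i.i.d. copies of $(\xi,q)$. Here $\xi\in\mathbb R^d$, and $q\ge0$ takes values in a fixed finite-dimensional subspace of $C(S^{d-1})$. Put $X_i(f)=f^\top\xi_i/\sqrt n$ and $Q_i=q_i/n$. With $\varphi_d$ the standard normal density, define
$$\gamma(w)=\mathbb E(w^\top\xi)^3,\qquad\beta(f)=\mathbb E[q(f)\xi],\qquad t_n(w)=\inf_{A\in\mathcal A}\sup_{f\in A}\frac{f^\top w}{\{1+\beta(f)^\top w/\sqrt n\}^{1/2}},$$
$$\Psi_n(x)=\int_{\{|w|\le n^{1/3},\ t_n(w)\ge x\}}\varphi_d(w)\exp\Big\{\frac{\gamma(w)}{6\sqrt n}\Big\}\,dw.$$

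**Theorem 2.3.** *Assume that $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$, $\mathbb Eq\equiv1$ and $\mathbb E(|\xi|^4+\|q\|_\infty^2)<\infty$. Assume also that $\tau(f\mapsto f^\top w)>0$ for some $w$. Then there are $\kappa,c,C$, independent of $n$ and $x$, such that*
$$\Big|\frac{P(T_n\ge x)}{\Psi_n(x)}-1\Big|\le C(xn^{-1/4}+r_x)$$
*whenever $x\ge1$ and $xn^{-1/4}+r_x\le c$.*

For $d=1$, $\mathcal A=\{\{1\}\}$ and $x=o(n^{1/4})$, the integral is asymptotic to
$$[1-\Phi(x)]\exp\Big\{\frac{x^3}{\sqrt n}\Big(\frac{\mathbb E\xi^3}6-\frac{\mathbb E\xi q}2\Big)\Big\},$$
whose second factor is $\Psi_x^*$.

We turn to nuisance parameters. Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., let $\Theta\subset\mathbb R^k$ be compact, and write $\psi_i(\theta)=\psi(\zeta_i,\theta)\in\mathbb R^d$. The continuous-updating statistic of Hansen et al. (1996) is
$$J_n=\inf_{\theta\in\Theta}\Big(\sum_i\psi_i(\theta)\Big)^\top\Big(\sum_i\psi_i(\theta)\psi_i(\theta)^\top\Big)^{-1}\Big(\sum_i\psi_i(\theta)\Big).$$
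Put $g(\theta)=\mathbb E\psi_1(\theta)$ and $\Omega(\theta)=\mathbb E\psi_1(\theta)\psi_1(\theta)^\top$.

**Theorem 2.4.** *Let $2<p\le3$ and assume the following.*

(a) *On a neighborhood of $\Theta$, $\psi(z,\cdot)$ has continuous derivatives up to an integer order $s>k/2+1$. The function and these derivatives are bounded by $M(z)$, and $\mathbb EM(\zeta)^p<\infty$.*

(b) *$\Omega$ is positive definite on $\Theta$, $g$ has a unique zero $\theta_0$ in $\Theta$, and its Jacobian $\dot g(\theta_0)$ has rank $k$.*

(c) *Near the origin, $\Theta-\theta_0$ coincides with a closed cone $\mathcal K$, and $\mathcal C=\Omega(\theta_0)^{-1/2}\dot g(\theta_0)\mathcal K\ne\mathbb R^d$.*

*Then, with $N\sim N(0,I_d)$ and $c,C>0$ independent of $n$ and $x$,*
$$\Big|\frac{P(J_n\ge x^2)}{P(\operatorname{dist}(N,\mathcal C)\ge x)}-1\Big|\le\frac{Cx}{n^{1/2-1/p}}\qquad\text{for }1\le x\le cn^{1/2-1/p}.$$

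The limit law is of the type found by Chernoff (1954), and the cone need not be convex. If $\theta_0$ is interior and $d>k$, the denominator is $P(\chi^2_{d-k}\ge x^2)$. If $d=k$ and $\mathcal K$ is a half-space, it is $1-\Phi(x)$; this is a one-sided test for one coordinate of a parameter defined by estimating equations.

Both the error and the range in Corollary 2.1 are optimal.

**Proposition 2.1.** *Let $2<p\le3$. There are $c>0$ and a sequence of centered laws on $\mathbb R^2$, with coordinate variances in $[1,2]$ and bounded $p$th moments, with the following property. Let $T_n$ be the larger of the two coordinatewise self-normalized sums of $n$ independent observations from the $n$th law. Then the tail of $T_n^*$ satisfies (2.3) with $\varepsilon=0$ and an absolute $\kappa$, and*
$$\frac{P(T_n\ge x)}{P(T_n^*\ge x)}\le1-\frac{cx}{n^{1/2-1/p}}\qquad\text{for }1\le x\le cn^{1/2-1/p}.$$

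**Example 2.1.** Smoothness of a statistic cannot replace the min–max form. Fix $a>4$. Let $\xi=(\xi^{(1)},\xi^{(2)})$ take each value $\pm(2j,j)$, $j\ge1$, with probability $j^{-a}/4$, and divide the remaining mass equally between $\pm(1,0)$. All moments of order less than $a-1$ are finite. The delta-method statistic is $\sqrt n\{\bar\xi^{(1)}-(\bar\xi^{(2)})^2\}/\hat\sigma$, where $\hat\sigma^2$ is the empirical variance of the values $\xi_i^{(1)}-2\bar\xi^{(2)}\xi_i^{(2)}$.

With probability at least $cn^{-a}$ we have $\xi_1=(2n,n)$, $|\sum_{i\ge2}\xi_i|\le C\sqrt n$ and $\sum_{i\ge2}|\xi_i|^2\le Cn$. Then $\bar\xi=(2,1)+O(n^{-1/2})$ and $\hat\sigma\le C$, so the statistic exceeds $c\sqrt n$ for large $n$. The ratio of its tail to the normal tail therefore diverges at $x=\sqrt{2a\log n}$.

## 3. Proofs

The functional $\tau$ is monotone, and $\tau(\phi\circ g)=\phi(\tau(g))$ for every continuous non-decreasing $\phi$. In particular, it is positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$. Since $\operatorname{Var}\Gamma(f)\le\pi/2$, we have $\|h\|_\infty\le2\|h\|$ on $\mathbb H$. The Cameron–Martin formula and the concentration inequality for Gaussian norms may be found in Bogachev (1998).

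**Proof of Theorem 2.1.** Take the two arrays independent. For $z=(u,v)\in C(\mathcal F)^2$ define
$$\ell(z)=\tau\Big(\sup_{0\le s\le2}\{su-s^2v/2\}\Big)-\frac{x^2}2.$$
Then
$$|\ell(z+(u',v'))-\ell(z)|\le2\|u'\|_\infty+2\|v'\|_\infty. \tag{3.1}$$
Let $W_i=(xX_i,x^2Q_i)$. For every $z$,
$$|\ell(z+W_i)-\ell(z)|\le4xM_i\ \text{ if }xM_i\le1,\qquad \ell(z+W_i)\le\ell(z)+U_i\ \text{ always}. \tag{3.2}$$
The second inequality follows from the monotonicity of $\tau$, and it takes the place of exponential moments. Put
$$Z_j=\sum_{i\le j}W_i+\sum_{i>j}W_i',\qquad0\le j\le n.$$

For a constant $B\ge2$ to be chosen, let
$$\eta=Bx\Lambda_n,\qquad\rho=\eta+\varepsilon+B(r_x+r_x'),\qquad\omega(a)=(\rho+|a|)e^{\kappa|a|}H(x).$$
The constant $c$ of the theorem will be chosen after $B$, so we may assume $\kappa\rho\le1/2$. Until $B$ is chosen, and in Propositions 3.1–3.3, the constants $C$ depend on $p$ and $\kappa$ but not on $B$. Note that
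$$\omega(a+t)\le(1+|t|/\rho)e^{\kappa|t|}\omega(a). \tag{3.3}$$
Define
$$D_j=1+\sup_{a\in\mathbb R}\frac{|P(\ell(Z_j)\ge a)-H(x)|}{\omega(a)},\qquad D=\max_{0\le j\le n}D_j.$$
These are finite, since $\omega\ge\rho H(x)>0$. We shall prove that $D$ is bounded.

Let $\boldsymbol\Gamma$ be a pair of independent copies of $\Gamma$, independent of the arrays. For $z\in\mathbb H^2$ put
$$F_a(z)=P(\ell(z+\eta\boldsymbol\Gamma)\ge a),\qquad K_a(z)=e^{-|\ell(z)-a|/\eta}.$$
We need three propositions.

**Proposition 3.1.** *For $0<y\le3x/2$,*
$$|P(T_n\ge y)-P(\ell(Z_n)\ge(y^2-x^2)/2)|\le\Lambda_nH(x).$$
*The same holds for $T_n'$ and $Z_0$.*

**Proposition 3.2.** *The function $F_a$ is infinitely differentiable on $\mathbb H^2$, and*
$$|F_a(z)-1\{\ell(z)\ge a\}|\le CK_a(z),\qquad\|F_a^{(k)}(z)\|\le C_k\eta^{-k}K_a(z)\quad(k\ge1).$$

**Proposition 3.3.** *For all $a$ and $j$,*
$$\mathbb EK_a(Z_j)\le CD_j\,\omega(a),\qquad|\mathbb EF_a(Z_j)-\mathbb EF_a(Z_0)|\le CB^{-1}D\,\omega(a).$$

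We first check that $D_0\le C$. For $|a|\le x^2/4$, apply Proposition 3.1 and (2.3) with $y=(x^2+2a)^{1/2}$. For $|a|>x^2/4$, the first part of (2.3) gives $\omega(a)\ge1/4$, which is enough. Propositions 3.2 and 3.3 now yield $|\mathbb EF_a(Z_0)-H(x)|\le C\omega(a)$, and hence
$$|\mathbb EF_a(Z_j)-H(x)|\le C(1+D/B)\,\omega(a). \tag{3.4}$$

Let $R\ge1$. If $\ell(z)\ge a$, then $K_{a-R\eta}(z)=e^{-R}K_a(z)$. If $\ell(z)<a$, then $K_{a+R\eta}(z)=e^{-R}K_a(z)$. Thus Proposition 3.2 gives
$$F_{a+R\eta}(z)-Ce^{-R}K_a(z)\le1\{\ell(z)\ge a\}\le F_{a-R\eta}(z)+Ce^{-R}K_a(z).$$
Take expectations at $z=Z_j$ and use (3.3), (3.4) and Proposition 3.3. We obtain
$$D\le1+C(1+R)e^{R/2}(1+D/B)+Ce^{-R}D.$$
Choose $R$ so that $Ce^{-R}\le1/4$, and then $B$ so that $C(1+R)e^{R/2}/B\le1/4$. Then $D$ is bounded by a constant depending only on $p$ and $\kappa$. Taking $a=0$ in the definition of $D_n$ and applying Proposition 3.1, we get
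$$|P(T_n\ge x)-H(x)|\le(D\rho+\Lambda_n)H(x),$$
which proves the theorem. □

**Proof of Proposition 3.1.** Let $\phi(r)=\sup_{0\le t\le3x/2}(tr-t^2/2)$. On the event $\{\min_fV_n^2(f)\ge9/16\}$, the substitution $t=sxV_n(f)$ shows that
$$\phi(T_n)\le\ell(Z_n)+x^2/2\le(T_n)_+^2/2.$$
Each outer term is at least $y^2/2$ exactly when $T_n\ge y$. It remains to bound the probability of the complementary event.

Put $\bar Q_i=Q_i1\{M_i\le\Lambda_n\}$. Then $V_n^2\ge\sum\bar Q_i$, and
$$\sum\mathbb E\bar Q_i\ge1-2\Lambda_n^{2-p}L_{p,n}\ge1-2\Lambda_n^2,\qquad\|\bar Q_i\|\le\Lambda_n^2,\qquad\sum\mathbb E\|\bar Q_i\|^2\le L_{p\wedge4,n}\le\Lambda_n^2.$$
For independent centered Hilbert space variables with $\|h_i\|\le a$ and $\sum\mathbb E\|h_i\|^2\le b^2$, Bernstein's inequality (Pinelis, 1994) states that $P(\|\sum h_i\|\ge t)\le2\exp\{-t^2/(2b^2+2at/3)\}$. We use it with $h_i=\bar Q_i-\mathbb E\bar Q_i$ and $t=1/8$. For small $x\Lambda_n$ and an absolute $c_1>0$, it gives
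$$P(\min_fV_n^2(f)<9/16)\le2e^{-c_1/\Lambda_n^2}\le\Lambda_ne^{-\kappa x^2/4}\le\Lambda_nH(x).$$
The second array is treated in the same way. □

**Remark 3.1.** The sign of $Q_i'$ is used only in the inequality $V_n'^2\ge\sum\bar Q'_i$. Hence Theorem 2.1 remains true if the condition $Q_i'\ge0$ is replaced by $M_i'\le\Lambda_n$ almost surely.

**Proof of Proposition 3.2.** Let $I=1\{\ell(z+\eta\boldsymbol\Gamma)\ge a\}$, $I_0=1\{\ell(z)\ge a\}$ and $\Xi=2\|\Gamma_1\|_\infty+2\|\Gamma_2\|_\infty$. Gaussian concentration gives $\mathbb Ee^{2\Xi}\le C$. By (3.1),
$$P(I\ne I_0)\le P(\eta\Xi\ge|\ell(z)-a|)\le CK_a(z)^2.$$
This proves the first bound.

For $h\in\mathbb H^2$, the Cameron–Martin formula reads
$$F_a(z+h)=\mathbb E\big[I\exp\{\hat h/\eta-\|h\|^2/(2\eta^2)\}\big],$$
where $\hat h\sim N(0,\|h\|^2)$ is linear in $h$. The exponential is an analytic $L^2$-valued function of $h$, so $F_a$ is smooth. The Hermite polynomial $\mathrm{He}_k$, $k\ge1$, has Gaussian mean zero and variance $k!$, and
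$$F_a^{(k)}(z)[h,\dots,h]=\eta^{-k}\|h\|^k\,\mathbb E\big[(I-I_0)\mathrm{He}_k(\hat h/\|h\|)\big].$$
The Cauchy–Schwarz inequality and polarization give the second bound. □

**Proof of Proposition 3.3.** By the definition of $D_j$, (3.3) and $H(x)\le\omega(a)/\rho$, we have for $t\ge0$
$$P(|\ell(Z_j)-a|\le t)\le CD_j(1+t/\eta)e^{\kappa t}\omega(a), \tag{3.5}$$
$$P(\ell(Z_j)\ge a-t)\le CD_j\,\rho^{-1}e^{2\kappa t}\omega(a). \tag{3.6}$$
Since $\kappa\eta\le1/2$,
$$\mathbb EK_a(Z_j)=\int_0^\infty e^{-t}P(|\ell(Z_j)-a|\le\eta t)\,dt\le CD_j\,\omega(a). \tag{3.7}$$

Fix $i\ge1$ and let $Z=Z_i-W_i=Z_{i-1}-W_i'$. The event $\{xM_i\le\eta\}$ is independent of $Z$ and has probability at least $1-B^{-p}\ge1/2$. On it, $|\ell(Z_i)-\ell(Z)|\le4\eta$. Therefore (3.5)–(3.7) hold with $Z$ and $D$ in place of $Z_j$ and $D_j$. The bounds (3.5) and (3.6) then also hold for $Z+\eta\boldsymbol\Gamma$: condition on $\boldsymbol\Gamma$, replace $t$ by $t+\eta\Xi$, and integrate.

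Let $m$ be the integer with $m<p\le m+1$. For fixed $z$ and fixed $(X_i,Q_i)$, put $b=xM_i$ and
$$h(t)=F_a\big(z+(txX_i,t^2x^2Q_i)\big),\qquad\mathcal R(z,W_i)=h(1)-\sum_{k=0}^m\frac{h^{(k)}(0)}{k!}.$$
By the chain rule, $h^{(k)}(0)$ is a linear combination, with absolute coefficients, of the forms $F_a^{(k-l)}(z)$ evaluated at $k-2l$ copies of $(xX_i,0)$ and $l$ copies of $(0,x^2Q_i)$. Since $\eta\le1$,
$$|h^{(k)}(0)|\le C(b/\eta)^kK_a(z),\qquad1\le k\le m. \tag{3.8}$$

Point evaluations span a dense subspace of the dual of $\mathbb H$, so (2.2) extends to products of bounded linear functionals. Finite-rank projections and dominated convergence extend it to all bounded multilinear forms. The Taylor polynomials for the two arrays thus have the same expectation, and
$$\mathbb EF_a(Z_i)-\mathbb EF_a(Z_{i-1})=\mathbb E\mathcal R(Z,W_i)-\mathbb E\mathcal R(Z,W_i'). \tag{3.9}$$
Write $\mathbb E_Z$ for expectation over $Z$ alone. There are three cases.

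*Case $b\le\eta$.* The path $t\mapsto z+(txX_i,t^2x^2Q_i)$, $0\le t\le1$, has first and second derivatives of norm at most $2b$ and $2b^2$. Along it, $K_a\le e^4K_a(z)$. Hence $|h^{(m+1)}(t)|\le C(b/\eta)^{m+1}K_a(z)$, and (3.7) gives
$$\mathbb E_Z|\mathcal R(Z,W_i)|\le CD(b/\eta)^p\omega(a).$$

*Case $\eta<b\le1$.* By (3.7) and (3.8), the terms with $1\le k\le m$ contribute at most $CD(b/\eta)^p\omega(a)$. By (3.2) and (3.5),
$$\mathbb E_Z|h(1)-h(0)|\le P(|\ell(Z+\eta\boldsymbol\Gamma)-a|\le4b)\le CD(b/\eta)\,\omega(a).$$

*Case $b>1$.* The terms with $1\le k\le m$ are bounded as in the previous case. By the second part of (3.2) and $U_i\ge0$, both $h(0)$ and $h(1)$ lie in $[0,F_{a-U_i}(z)]$. Thus (3.6) gives
$$\mathbb E_Z|h(1)-h(0)|\le CD\rho^{-1}e^{2\kappa U_i}\omega(a).$$
If $U_i\le1$, this is at most $CD(b/\eta)^p\omega(a)$, because $\rho\ge\eta$.

In every case,
$$\mathbb E_Z|\mathcal R(Z,W_i)|\le CD\,\omega(a)\big[(xM_i/\eta)^p+\rho^{-1}e^{2\kappa U_i}1\{U_i>1\}\big],$$
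and the same holds for $W_i'$. Summing (3.9) over $i\le j$ gives the bound
$$CD\,\omega(a)\{B^{-p}+(r_x+r_x')/\rho\}\le CB^{-1}D\,\omega(a).\qquad□$$

**Proof of Corollary 2.1.** (i) Let $X_i'$ be Gaussian with the mean and covariance of $X_i$, and let $Q_i'=\mathbb EQ_i$. Then (2.2) holds and $T_n'$ has the law of $T_n^*$.

Put $s_i^2=\mathbb E\|X_i\|^2=\mathbb E\|X_i'\|^2$. The variables $\|X_i'\|/s_i$ have uniformly sub-Gaussian tails, so $L'_{p,n}\le CL_{p,n}$ and $\Lambda_n\le CL_{p,n}^{1/p}$. Also $U_i'\le4x\|X_i'\|$ and $xs_i\le1$, so
$$r_x'\le\sum\mathbb E\big[(U_i')^pe^{2\kappa U_i'}\big]\le C\sum(xs_i)^p\le Cx^pL_{p,n}.$$
Now apply Theorem 2.1.

(ii) The function $h(y)=-\log P(T_n^*\ge y)$ is non-decreasing on $[b/2,3b]$, with values in $[0,Kb^2]$. By the Hardy–Littlewood maximal inequality for the measure $dh$, the set of $x$ such that $|h(y)-h(x)|>\kappa b|y-x|/2$ for some $y$ in this interval has measure at most $CKb/\kappa$. Every other $x\in[b,2b]$ satisfies (2.3), provided that $\kappa\ge4K$. □

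From now on, constants may depend on the fixed laws and on $\tau$, but not on $n$ or $x$. We shall use the following consequence of Jensen's inequality. If $\mu$ is a finite measure, $\mu(E)>0$ and $\int e^{c\phi}d\mu\le C$, then
$$\int_Ee^{-s\phi}\,d\mu\ge\mu(E)\,\{\mu(E)/C\}^{s/c},\qquad s\ge0. \tag{3.10}$$

**Lemma 3.1.** *Let $G$ be a centered Gaussian element of a separable Hilbert space. Let $t$ be a Lipschitz, positively homogeneous function with $P(t(G)>0)>0$, and put $H(y)=P(t(G)\ge y)$. There is $K<\infty$ such that*
$$H(y)\ge e^{-Ky^2}\quad\text{and}\quad H(y')\ge H(y)e^{-K(y'^2-y^2)}\qquad\text{for }1/4\le y\le y'.$$

**Proof.** Write $G=\sum_j\lambda_j^{1/2}N_je_j$, with $e_j$ orthonormal, $N_j$ independent standard normal, and $\lambda_j$ non-increasing and summable. If the rank is finite, we add terms with $\lambda_j=0$. Let $L$ be a Lipschitz constant of $t$.

Some finite sum $h=\sum_j\lambda_j^{1/2}a_je_j$ has $t(h)=1$. Choose $R$ with $P(\|G\|\le R)\ge1/2$. The Cameron–Martin formula and the symmetry of the ball give
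$$H(y)\ge P(\|G-(y+LR)h\|\le R)\ge\tfrac12\exp\Big\{-\tfrac12(y+LR)^2\sum_ja_j^2\Big\}.$$
This proves the first assertion.

Let $G_{(k)}=\sum_{j>k}\lambda_j^{1/2}N_je_j$ and $R_k^2=\sum_{j\le k}N_j^2$. Put $\delta=1/(8L)$ and
$$\nu=\min\{k\ge2:\|G_{(k)}\|\le\delta\}.$$
Since $k\lambda_k\to0$ and $\sum_{j>k}\lambda_j\to0$, for large $k$ we have
$$P(\nu>k)\le e^{-k}\prod_{j>k}(1-2k\lambda_j/\delta^2)^{-1/2}=e^{-k+o(k)}.$$
By the Cauchy–Schwarz inequality, $\mathbb Ee^{cR_\nu^2}\le\sum_k(1-4c)^{-k/4}P(\nu=k)^{1/2}<\infty$ for some $c>0$.

Fix $k\ge2$. Condition on the direction of $(N_1,\dots,N_k)$ and on $G_{(k)}=g_0$, where $\|g_0\|\le\delta$. Then $G=R_kg+g_0$ for a fixed $g$. If $t(rg+g_0)\ge y$ and $\alpha\ge1$, then
$$t(\alpha rg+g_0)\ge\alpha\,t(rg+g_0)-(\alpha-1)/8\ge y+(\alpha-1)y/2.$$
Moreover, $\|G_{(k-1)}\|$ is non-decreasing in $R_k$. So the event $\{t(G)\ge y,\ \nu=k\}$ is conditionally either empty or a half-line in $R_k$, with endpoint $r_0$, say. With $\alpha=1+2(y'-y)/y$, the inequality $R_k>\alpha r_0$ implies $t(G)\ge y'$ and $\nu=k$.

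For $k\ge2$, the hazard rate of $R_k$ at $r$ is at most $r$. Hence
$$P(R_k>\alpha r_0)\ge e^{-(\alpha^2-1)r_0^2/2}P(R_k>r_0)\ge\mathbb E\big[e^{-(\alpha^2-1)R_k^2/2}1\{R_k>r_0\}\big].$$
Integrate, sum over $k$, and use (3.10) and the first assertion:
$$H(y')\ge\mathbb E\big[e^{-(\alpha^2-1)R_\nu^2/2}1\{t(G)\ge y\}\big]\ge H(y)e^{-C(\alpha^2-1)y^2}.$$
Finally, $(\alpha^2-1)y^2=4y'(y'-y)\le4(y'^2-y^2)$. □

**Proof of Theorem 2.2.** The function $\sigma$ is continuous and positive, so after rescaling $X$ we may assume $\sigma\ge1$. For the array $(X_i/\sqrt n,X_i^2/n)$ we have $L_{p,n}^{1/p}\le Cn^{1/p-1/2}$ and $r_x=0$, and $T_n^*$ has the law of $T^*$. Lemma 3.1 with $t(h)=\tau(h/\sigma)$ gives (2.3) for all $x\ge1$, with $\varepsilon=0$ and a fixed $\kappa$. Apply Corollary 2.1. □

**Proof of Theorem 2.3.** By decreasing $c$ we may assume that $n$ is large. We first construct the comparison array.

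By Carathéodory's theorem, some finitely supported $\xi^\circ$ has the same moments as $\xi$ up to order three. Let $\xi'=2\epsilon\xi^\circ+\upsilon$, where $\epsilon$ is Bernoulli$(1/8)$, $\upsilon$ is uniform on a centered cube with covariance $I/2$, and the three variables are independent. Then $\xi'$ is bounded, has a bounded density, and has the same moments as $\xi$ up to order three. For independent copies $\xi_i'$, put
$$X_i'(f)=f^\top\xi_i'/\sqrt n,\qquad Q_i'(f)=\{1+\beta(f)^\top\xi_i'\}/n.$$
Both arrays lie in a fixed finite-dimensional $\mathbb H$, and (2.2) holds with $p=4$. Here $\Lambda_n\asymp n^{-1/4}$, $M_i'\le Cn^{-1/2}\le\Lambda_n$ and $r_x'=0$, so Remark 3.1 applies. With $S'=n^{-1/2}\sum\xi_i'$, we have $T_n'=t_n(S')$ on $\{|S'|\le n^{1/3}\}$.

We use the local limit theorem for large deviations (Richter, 1958). For standardized bounded vectors with a bounded density, it states that the density of $S'$ is
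$$\varphi_d(w)e^{\gamma(w)/(6\sqrt n)}\Big\{1+O\Big(\frac{1+|w|}{\sqrt n}+\frac{|w|^4}n\Big)\Big\}\qquad\text{for }|w|\le Cn^{1/4}. \tag{3.11}$$

Let $\mu_n$ be the measure on $\{|w|\le n^{1/3}\}$ that defines $\Psi_n$. Its density lies between $C^{-1}e^{-|w|^2}$ and $Ce^{-|w|^2/4}$. Choose $w_0$ with $\tau(f\mapsto f^\top w_0)=1$. The denominators in $t_n$ are at most $2$, so $t_n\ge3x/2$ on the unit ball centered at $(3x+1)w_0$. Hence $\Psi_n(y)\ge e^{-Kx^2}$ for $y\le3x/2$, with a fixed $K$.

Let $R^2=K_1(x^2+\log n)$. For a large fixed $K_1$, Hoeffding's inequality gives
$$\mu_n(|w|>R)+P(|S'|>R)\le n^{-1}e^{-Kx^2}.$$
Applying (3.11) on $\{|w|\le R\}$, we find
$$P(T_n'\ge y)=\Psi_n(y)\{1+O(xn^{-1/4})\},\qquad x/2\le y\le3x/2. \tag{3.12}$$

Now let $x/2\le y\le y'\le3x/2$, $\alpha=(y'/y)^2\le9$ and $E=\{|w|\le R,\ t_n(w)\ge y\}$. For small $|b|$ we have $\alpha(1+\alpha b)^{-1/2}\ge\alpha^{1/2}(1+b)^{-1/2}$. Therefore $t_n\ge y'$ on $\alpha E$, and this set lies in $\{|w|\le n^{1/3}\}$. A change of variables and (3.10) give
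$$\Psi_n(y')\ge\int_Ee^{-C(\alpha-1)|w|^2}d\mu_n\ge\mu_n(E)e^{-C(\alpha-1)x^2}\ge(1-n^{-1})\Psi_n(y)e^{-C(y'^2-y^2)}.$$
Together with (3.12), this proves (2.3) with a fixed $\kappa$ and $\varepsilon=Cxn^{-1/4}$. Theorem 2.1 and (3.12) finish the proof. □

**Proof of Theorem 2.4.** Rescale $\psi$ so that $\Omega\succeq I$ on $\Theta$. After multiplication by a smooth cutoff, $\psi(z,\cdot)$ belongs to $H^s(\mathbb R^k)^d$, with norm at most $CM(z)$. Take
$$\mathcal F=\Theta\times S^{d-1},\qquad\mathcal A=\{\{\theta\}\times S^{d-1}:\theta\in\Theta\},\qquad X_i(\theta,u)=u^\top\psi_i(\theta)/\sqrt n,\qquad Q_i=X_i^2.$$
Then $T_n=J_n^{1/2}$.

Let $\Gamma$ be a multiple of $\sum_j\Gamma_j(\theta)P_j(u)$. Here the $P_j$ form a basis of the polynomials of degree at most two on the sphere, and the $\Gamma_j$ are independent Matérn processes with reproducing kernel space $H^s$. Since $H^s$ is an algebra, $L_{p,n}^{1/p}\le Cn^{1/p-1/2}$.

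Let $G$ be the centered Gaussian element of $H^s(\mathbb R^k)^d$ with the covariance of $\psi_1$. We compare
$$T_n^*=\inf_{\theta\in\Theta}\big|\Omega(\theta)^{-1/2}\{\sqrt n\,g(\theta)+G(\theta)\}\big|\quad\text{with}\quad T^\circ=\inf_{v\in\mathcal K}\big|\Omega(\theta_0)^{-1/2}\{\dot g(\theta_0)v+G(\theta_0)\}\big|.$$
The second variable has the law of $\operatorname{dist}(N,\mathcal C)$. Since $\mathcal C$ is a closed cone different from $\mathbb R^d$, Lemma 3.1 applies to it.

Put $\Xi=1+\|G\|_{H^s}$. By the Sobolev embedding, the supremum norm and the Lipschitz constant of $G$ are at most $C\Xi$. By (b) and compactness, $|g(\theta)|\ge c|\theta-\theta_0|$ on $\Theta$. Write $v=\sqrt n(\theta-\theta_0)$. Comparison with $v=0$ shows that both infima may be restricted to $|v|\le C\Xi$. If $\Xi\le c\sqrt n$, the two restricted domains coincide by (c). On them,
$$|\sqrt n\,g(\theta)-\dot g(\theta_0)v|+|G(\theta)-G(\theta_0)|\le\frac{C\Xi^2}{\sqrt n},\qquad|\Omega(\theta)^{-1/2}-\Omega(\theta_0)^{-1/2}|\le\frac{C\Xi}{\sqrt n}.$$
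Hence $|T_n^*-T^\circ|\le C\Xi^2/\sqrt n$.

By Gaussian concentration and Lemma 3.1, $\Xi^2\le C(x^2+\log n)\le Cn^{1/3}$ outside an event of probability at most $n^{-1}P(T^\circ\ge3x/2)$. So $|T_n^*-T^\circ|\le Cn^{-1/6}$ outside this event. Another use of Lemma 3.1 gives
$$P(T_n^*\ge y)=P(T^\circ\ge y)\{1+O(xn^{-1/6})\},\qquad x/2\le y\le3x/2.$$
Thus (2.3) holds with a fixed $\kappa$ and $\varepsilon=Cxn^{-1/6}\le Cxn^{1/p-1/2}$. Apply Corollary 2.1. □

**Proof of Proposition 2.1.** Put $\lambda=n^{1/p-1/2}$ and $\bar\Phi=1-\Phi$, and fix $0<\nu<1/2$. Below, $x\lambda$ is small, and the constants $C$ and $c_1$ do not depend on $\nu$. We use the bounds $t\le\varphi_1(t)/\bar\Phi(t)\le1+t_+$.

With probability $1-\nu/n$, let an observation be $(N,N)$, where $N$ is standard normal. Otherwise let it be $\pm n^{1/p}(1,-1)$, with a random sign. The $p$th moments are bounded, and each coordinate has variance $1-\nu/n+\nu\lambda^2\in[1,2]$. We have
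$$P(T_n^*\ge y)=\mathbb E\bar\Phi(a_1y-a_2|N|),\qquad\text{where }1\le a_1\le1+\nu\lambda^2,\quad a_2\ge\sqrt\nu\,\lambda.$$
The hazard bounds give (2.3). By considering the event $\{|N|\ge1\}$, they also give
$$P(T_n^*\ge x)\ge\bar\Phi(x)\{1+c_1\sqrt\nu\,x\lambda-Cx^2\lambda^2\}. \tag{3.13}$$

Let $K$ be the number of observations of the second kind. Given $K=k\le n/2$, let $S$ and $V^2$ be the sum and the sum of squares of the $m=n-k$ normal variables. If $T_n\ge x$, then either $S/V\ge x-2k\lambda$ or $V^2<n/4$. The density of $S/V$ is
$$\{(2\pi)^{-1/2}+O(m^{-1})\}(1-t^2/m)_+^{(m-3)/2},$$
so $P(S/V\ge y)\le\bar\Phi(y)(1+Cx^2/n)$ for all $y\le x$. Also $\bar\Phi(x-t)\le e^{2xt}\bar\Phi(x)$ for $t\ge0$. The events $\{K>n/2\}$ and $\{K\le n/2,\ V^2<n/4\}$ have exponentially small probability. Therefore
$$P(T_n\ge x)\le\bar\Phi(x)(1+Cx^2/n)\,\mathbb Ee^{4x\lambda K}+Ce^{-c_1n}\le\bar\Phi(x)\{1+C\nu x\lambda+Cx^2\lambda^2\}.$$
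Choose $\nu$ so that $C\nu\le c_1\sqrt\nu/2$. Comparison with (3.13) proves the result when $x\lambda$ is small enough. □

## References

Bentkus, V. and Račkauskas, A. (1990). On probabilities of large deviations in Banach spaces. *Probability Theory and Related Fields*, 86:131–154.

Bercu, B., Gassiat, E., and Rio, E. (2002). Concentration inequalities, large and moderate deviations for self-normalized empirical processes. *The Annals of Probability*, 30:1576–1604.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Cai, Z.-J. and Fang, X. (2026). Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics*, 25:573–578.

*Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). arXiv:2612.20356.

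Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50:673–697.

Hansen, L. P., Heaton, J., and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics*, 14:262–280.

Jing, B.-Y., Liu, Y., Wang, S., and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *The Annals of Probability*, 31:2167–2215.

Kuchibhotla, A. K., Mukherjee, S., and Banerjee, D. (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli*, 27:192–217.

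Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026a). Sharp Cramér-type moderate deviation for Hotelling's $T^2$ statistics. arXiv:2611.08074.

Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026b). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. (n.d.). Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *The Annals of Statistics*, 41:296–322.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22:1679–1706.

Richter, W. (1958). Multi-dimensional local limit theorems for large deviations. *Theory of Probability and Its Applications*, 3:100–106.

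Shao, Q.-M. (1997). Self-normalized large deviations. *The Annals of Probability*, 25:285–328.

Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *Journal of Theoretical Probability*, 12:385–398.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22:2029–2079.

Wang, Q. (2011). Refined self-normalized large deviations for independent random variables. *Journal of Theoretical Probability*, 24:307–329.
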